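\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ps}{\phi^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\Pexp}{\Pi_{\mathrm{exp}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Control Without Identification:\\ The Burn-In of Control-Oriented Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control-oriented experiment design promises an excess cost of $V/N$ after $N$ episodes, where $V$ reflects only what the controller needs to know. Existing guarantees begin once the whole model has been identified, after a burn-in that is polynomial in the number $d$ of unknown parameters. We determine the worst-case dependence of the burn-in on $d$, up to logarithmic factors. We consider fully observed systems with known Gaussian noise, a bounded cost, a smooth policy class with a nondegenerate optimum, and an initial exciting policy. The policy dimension and the smoothness and conditioning constants are held fixed. If the dynamics are linear in the parameters and the experiments are mixtures of $M$ given policies, then $O(\log M+\log^3 d)$ episodes suffice to reach $V$ within any fixed tolerance. Identifying the model, or applying certainty equivalence to least squares, can take order $d$ episodes. Our algorithm optimizes the policy in a simulator that subtracts the estimation covariance from the process noise. If the parameter dependence is nonlinear with $s\ge2$ bounded derivatives, and the initial policy is globally identifying, the burn-in is $d^{s/(s-1)}$ up to logarithmic factors, while certainty equivalence can need $d^2$. Under our assumptions we also prove that $V$ is the optimal constant for nonlinear parameter dependence, as conjectured by Lee, Ziemann, Pappas and Matni.
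\end{abstract}

\section{Introduction}

A simple controller often suffices for a complicated plant. Identification for control grew out of the hope that such a controller should also be cheap to learn, provided that the experiment is chosen well \cite{gevers,hjalmarsson}. Recent work supports this hope in the limit of many experiments. For linear systems \cite{wag21}, for nonlinear systems that are linear in their parameters \cite{wag23}, and for smooth nonlinear parameterizations \cite{lee24}, the excess cost after $N$ episodes is at most of order $V/N$, where
\[
V=\tfrac12\inf_{\pi}\tr\big(H\,(F^\pi)^{-1}\big).
\]
Here $F^\pi$ is the Fisher information of an exploration policy and $H$ is the model-task Hessian. The rank of $H$ is at most the number of controller parameters, so $V$ can stay bounded as the model grows.

These guarantees, however, apply only after a burn-in. Their proofs expand the cost around the true parameter, so they need an estimate that is accurate in Euclidean norm, and this takes a number of episodes polynomial in the model dimension $d$. For a large model, the theory therefore asks us to pay for full identification before it tells us that full identification was unnecessary. Lee et al.\ \cite{lee24} leave the sharp burn-in open. They also conjecture that their leading term is optimal for nonlinear parameter dependence.

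We ask whether an optimal controller can be learned before the model can be. The answer depends on the feature that separates \cite{lee24} from \cite{wag23}, namely whether the parameters enter linearly.

\subsection{Contribution}

\begin{theorem}[Main Result, Informal]\label{thm:informal}
Under the assumptions of Section~\ref{s:assumptions}, hold fixed the number of controller parameters and the smoothness and conditioning constants. No learner improves on the excess cost $V/N$ in the local minimax sense. The worst-case number of episodes needed to reach it, within a fixed tolerance, is as follows.
\begin{center}\upshape
\begin{tabular}{l|c|c}
Parameter dependence & Best learner & Least squares with certainty equivalence\\\hline
Linear, $M$ base experiments & $O(\log M+\log^3 d)$ & $\Omega(d)$\\
Nonlinear, $s$ derivatives & $\tilde\Theta(d^{s/(s-1)})$ & $\Omega(d^2)$
\end{tabular}
\end{center}
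\end{theorem}

The upper left entry is our main result. With polylogarithmically many episodes, the learner finds a nearly optimal experiment and a statistically optimal controller, although no estimator of the model need be consistent at that sample size. The dynamics may be nonlinear in the state, and the learner may be forbidden to try any candidate controller on the system.

The key fact is that, for linear parameter dependence, all derivatives of an expected cost with respect to the parameter are bounded in \emph{Frobenius} norm, independently of dimension, under any feedback policy. We combine this fact with a simulator that is exactly unbiased and with a procedure that turns trajectory data into a Gaussian estimate. The resulting delta method, Theorem~\ref{thm:delta}, does not require the parameter error to be small.

The second row shows that nonlinear parameter dependence has a price, even though it leaves the leading constant unchanged. It also shows that the algorithm of \cite{lee24} has a polynomially suboptimal burn-in when $s\ge3$.

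\subsection{Related Work}

\paragraph{Identification \& Control}
Lower bounds of order $V/N$ are known for linear parameter dependence \cite{wag21,wag23}, and an analogous bound holds for offline learning of LQG controllers \cite{lee26}. Higbee \cite{higbee} gives asymptotically optimal two-wave designs for policy choice in a model of fixed dimension. Fujinami et al.\ \cite{fujinami} compare sufficient burn-in times for certainty equivalence, robust control and domain randomization. Kallus and Uehara \cite{kallus} estimate off-policy gradients efficiently when certain nuisance functions can be estimated at suitable rates. We are not aware of an earlier result that attains the optimal design constant at sample sizes where the model cannot be estimated.

\paragraph{Functional Estimation and Unbiased Simulation}
Unbiased estimation of a function of a Gaussian mean goes back to Kolmogorov \cite{kolmogorov}; the formula with imaginary noise is due to Stefanski \cite{stefanski}. The exponent $s/(s-1)$ is the efficiency threshold for smooth functionals in the Gaussian shift model \cite{nemirovski,kz}. Our nonlinear results carry it over to controlled systems, using the sample-split Taylor estimator of Koltchinskii and Li \cite{kl}. The observation that adaptive Gaussian measurements with a fixed budget are dominated by a single Gaussian measurement appears in differential privacy \cite{smith}. Our Gaussian estimate builds on the predictable weights of Deshpande et al.\ \cite{deshpande}. Unbiased simulators that consume logged transitions are known for finite state spaces \cite{mandel}.

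\medskip\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms of a matrix or tensor. For a random vector, $\norm{X}_{L^p}=(\E|X|^p)^{1/p}$. We set $|x|_G^2=x^\top Gx$. The constant $C$ may change from line to line. It never depends on the dimensions of the parameter, state or input.

\section{Problem Formulation}

An episode starts at $X_1=0$ and follows
\begin{equation}\label{eq:dyn}
X_{t+1}=f(X_t,U_t;\ps)+W_t,\qquad t=1,\dots,T,
\end{equation}
where the $W_t\sim\calN(0,I_{d_x})$ are independent and $\ps\in\R^d$ is unknown. We call the model \emph{linear} if $f(x,u;\phi)=f_0(x,u)+\Psi(x,u)\phi$. The known functions $f_0$ and $\Psi$ may be nonlinear.

In each of $N$ episodes the learner plays a causal, possibly randomized policy from a class $\Pexp$, chosen in view of earlier episodes. This class is closed under randomly choosing a policy at the start of an episode. The learner then returns $\hat\theta$ in the closed unit ball $\Theta\subset\R^{d_\theta}$, which indexes deterministic causal policies $\pi^\theta$. For a known cost $c$, define
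\[
J(\theta,\phi)=\E_\phi^{\pi^\theta}c(X_{1:T+1},U_{1:T}),\qquad
\calE(\theta,\phi)=J(\theta,\phi)-\min_{\theta'\in\Theta}J(\theta',\phi).
\]
We measure the number of episodes and do not restrict computation.

\subsection{Certainty Equivalence and the Design Value}

Let $\ts(\phi)$ minimize $J(\cdot,\phi)$, and write $\ts=\ts(\ps)$. Certainty equivalence returns $\ts(\hat\phi)$ for an estimate $\hat\phi$. With derivatives evaluated at $(\ts(\phi),\phi)$, set
\[
G=\nabla_\theta^2J,\qquad A=D_\theta\nabla_\phi J\in\R^{d\times d_\theta},\qquad B=AG^{-1/2}.
\]
Then $H=BB^\top$ is the model-task Hessian of \cite{wag23,lee24}. The Fisher information, the value of an experiment, and the design value are
\[
F^\pi(\phi)=\E_\phi^\pi\sum_{t=1}^TD_\phi f^\top D_\phi f,\qquad
V^\pi(\phi)=\tfrac12\tr\big(B^\top(F^\pi)^{-1}B\big),\qquad
V(\phi)=\inf_{\pi\in\Pexp}V^\pi(\phi),
\]
with $V^\pi=\infty$ if $F^\pi$ is singular. An omitted parameter argument means $\ps$.

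\subsection{Assumptions}\label{s:assumptions}

Fix an integer $s\ge2$ and constants $L,\kappa\ge1$, all known to the learner. Let $f_t^\theta(x_{1:t};\phi)$ and $c_\theta(x_{1:T+1})$ be the drift and the cost with the inputs of $\pi^\theta$ substituted.

\begin{assumption}[Smoothness]\label{a:smooth}
The following derivatives are continuous and satisfy the stated bounds.
\begin{enumerate}
\item[(a)] $\sqrt T\norm{D_\phi f}\le1$, and $\sqrt T\norm{D^i_\phi f}\le L$ for $2\le i\le s$.
\item[(b)] For $1\le j\le s+1$, $\sqrt T\norm{D_\theta^jD_\phi^if_t^\theta}\le L$. This holds for all $\phi$ when $1\le i\le s$, and at $\ps$ when $i=0$.
\item[(c)] $\norm{D_\theta^jc_\theta}\le L$ for $0\le j\le s+1$.
\end{enumerate}
\end{assumption}

The first bound in (a) fixes the units of $\phi$. For linear models we take $s=2$.

\begin{assumption}[Nondegenerate Optimum]\label{a:curv}
$|\ts|\le1-1/L$, and $\calE(\theta,\ps)\ge|\theta-\ts|^2/L$ on $\Theta$.
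\end{assumption}

\begin{assumption}[Initial Policy]\label{a:pe}
The learner knows a policy $\pi^0\in\Pexp$ with $F^{\pi^0}\succeq I/\kappa$.
\end{assumption}

Thus $\kappa$ is a condition number. In the units of \cite{lee24}, it equals $TL_f^2/(\sigma_w^2\mu)$ if the initial policy has information at least $\mu I$. Taking traces gives $\kappa\ge d/d_x$, so a fixed $\kappa$ describes plants whose state grows with the model. An example is a network in which every node has a few unknown coefficients of its own. There $\Psi$ is block diagonal, and $\kappa$ is set by the least excited node. If a bounded number of nodes are actuated, the bounds in Assumption~\ref{a:smooth} need not grow with the network either.

The next assumption is needed only for the nonlinear upper bound.

\begin{assumption}[Global Identifiability]\label{a:loja}
$|\ps|\le L$, and for all $|\phi|\le L$,
\[
\E_{\ps}^{\pi^0}\sum_t|f(X_t,U_t;\phi)-f(X_t,U_t;\ps)|^2\ge|\phi-\ps|^2/\kappa.
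\]
\end{assumption}

This is the {\L}ojasiewicz condition of \cite{lee24} with exponent $1/2$.

\begin{definition}\label{def:burn}
Fix $L,\kappa,d_\theta,s$ and a tolerance $\eps$. The \emph{burn-in} of a learner on a class of problems is the least $N_0$ such that $\E\,\calE(\hat\theta,\ps)\le((1+\eps)V+\eps)/N$ for all $N\ge N_0$, all problems in the class, and all $\ps$ satisfying the assumptions.
\end{definition}

\section{Proposed Algorithm and Main Result}\label{s:main}

Consider a linear model and write $\Psi_t=\Psi(X_t,U_t)$. Suppose for now that we hold an estimate $Y\sim\calN(\ps,S)$ with known covariance $0\prec S\prec I$. Simulating with the parameter $Y$ injects too much noise, since the error in $Y$ adds to $W_t$. Domain randomization adds still more. We instead remove the excess, and simulate with
\begin{equation}\label{eq:sim}
\begin{gathered}
X_{t+1}\sim\calN\big(f(X_t,U_t;Y_t),\ I-\Psi_tS_t\Psi_t^\top\big),\\
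S_t=\Big(S^{-1}-\sum_{j<t}\Psi_j^\top\Psi_j\Big)^{-1},\qquad
Y_t=Y-S_t\sum_{j<t}\Psi_j^\top\big(X_{j+1}-f(X_j,U_j;Y)\big).
\end{gathered}
\end{equation}
This is recursive least squares run backwards: each simulated transition is deleted from the information on which $Y$ is based. The covariances are positive definite because $\sum_t\Psi_t^\top\Psi_t\preceq I\prec S^{-1}$.

\begin{theorem}[Dimension-Free Delta Method]\label{thm:delta}
Let the model be linear with $\sqrt T\norm{\Psi}\le1$, and let $Y\sim\calN(\ps,S)$ with $0\prec S\prec I$. Fix any causal policy and any bounded measurable cost $c$. Let $J(\phi)$ be the expected cost under parameter $\phi$, and let $\hat J$ be the expected cost in \eqref{eq:sim} given $Y$.
\begin{enumerate}
\item[(a)] Averaged over $Y$, a simulated episode has exactly the law of a true episode.
\item[(b)] If $p\ge2$ and $p\norm S\le1/4$, then
\[
\big\lVert\hat J-J(\ps)-\nabla J(\ps)^\top(Y-\ps)\big\rVert_{L^p}\le2p\,\norm S\,(\E_{\ps}c^2)^{1/2}.
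\]
\end{enumerate}
\end{theorem}

The usual delta method has a remainder of order $|Y-\ps|^2\approx\tr S$. Here the trace is replaced by the operator norm. To use this we need a Gaussian estimate, and least squares on trajectory data does not provide one. The procedure \texttt{Gaussianize}, defined in Appendix~\ref{s:id}, provides one at almost no loss of information.

\begin{lemma}\label{lem:gauss}
Let the model be linear with $\sqrt T\norm\Psi\le1$. Let $F^\pi\succeq I/\kappa'$, $\eps\in(0,1/10]$, and $C\kappa'\eps^{-3}\log^3(2dN)\le n\le N$, where $C$ is universal. From $n$ episodes of $\pi$, $\texttt{Gaussianize}(\pi,n)$ returns a pair $(Y,S)$ whose law is within total variation $3N^{-2}$ of a law under which
\[
Y\mid S\sim\calN(\ps,S),\qquad 0\prec S\preceq(1+7\eps)(nF^\pi)^{-1}.
\]
\end{lemma}

Algorithm~\ref{alg} uses the simulator twice, first to design the experiment and then to choose the controller. We write $\hat J_S(\theta,Y)$ for the expected cost of $\pi^\theta$ in \eqref{eq:sim}, and we set
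\[
\Pi_\eps=\{(1-\eps)\pi+\eps\pi^0:\pi\in\Pexp\}.
\]
If a step is undefined, the algorithm returns an arbitrary point of $\Theta$.

\begin{algorithm}[ht]
\caption{Control-oriented learning with an unbiased simulator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $N$, base policies $\pi^0,\dots,\pi^{M-1}$, condition number $\kappa$, tolerance $\eps$.
\State Run $\texttt{Gaussianize}(\pi^0,n_1)$ with $n_1=\lfloor\eps N\rfloor$. Set $n'=\lfloor n_1/(4\kappa)\rfloor$. Add independent Gaussian noise to obtain an estimate $Y_0$ with covariance $S_0=I/(2n')$.
\State Let $\theta_0$ minimize $\hat J_{S_0}(\cdot,Y_0)$. At $(\theta_0,Y_0)$ compute $\hat A=D_\theta\nabla_Y\hat J_{S_0}$ and $\hat G=\nabla^2_\theta\hat J_{S_0}$. Raise any eigenvalue of $\hat G$ below $1/L$ to $1/L$, and set $\hat B=\hat A\hat G^{-1/2}$.
\State Draw independent $Z_1,\dots,Z_{n'}\sim\calN(0,I_d)$ with average $\bar Z$, and set $Y^j=Y_0+(Z_j-\bar Z)/\sqrt2$. For each base policy $\pi$, simulate one episode from each pair $(Y^j,I/2)$. Let $\hat F^\pi$ be the average of $\sum_t\Psi_t^\top\Psi_t$ over these episodes. Extend $\hat F^\pi$ linearly to mixtures.
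\State Let $\hat\pi$ minimize $\tr(\hat B^\top(\hat F^\pi)^{-1}\hat B)$ over $\Pi_\eps$.
\State Set $(Y,S)=\texttt{Gaussianize}(\hat\pi,N-n_1)$.
\State \textbf{Return:} a minimizer $\hat\theta$ of $\hat J_S(\cdot,Y)$ over $\Theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let the model be linear, let Assumptions~\ref{a:smooth}--\ref{a:pe} hold, and let $\Pexp$ consist of the mixtures of $M$ policies $\pi^0,\dots,\pi^{M-1}$. For $\eps\in(0,1)$, run Algorithm~\ref{alg} with a small universal multiple of $\eps$ as its tolerance. There is a constant $C=\mathsf{poly}(L,d_\theta,1/\eps)$ such that
\[
\E\,\calE(\hat\theta,\ps)\le(1+\eps)\frac VN+C\frac{\kappa^2}{N^2}
\qquad\text{whenever}\qquad
N\ge C\kappa^2\big(\log M+\log^3(2dN)\big).
\]
\end{theorem}

No bound on $|\ps|$ is required, and the base policies need not be smooth. For a larger exploration class, the theorem applies to any finite subfamily containing $\pi^0$, with $V$ computed over its mixtures.

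The next two results allow nonlinear parameter dependence and any exploration class. In both, $C$ depends only on $L,\kappa,d_\theta,s$ and $\eps\in(0,1)$.

\begin{theorem}[Nonlinear Parameter Dependence]\label{thm:nl}
Let Assumptions~\ref{a:smooth}--\ref{a:loja} hold, let $N\ge2$, and put $\rho=\sqrt{d\log N/N}$. There is a two-stage learner such that, whenever $\rho\le1/C$,
\[
\E\,\calE(\hat\theta,\ps)\le\frac{(1+\eps)V+C\rho}N+C\rho^{2s}.
\]
\end{theorem}

\begin{theorem}[Optimality of the Constant]\label{thm:lb}
Let Assumptions~\ref{a:smooth}--\ref{a:pe} hold and let $N\ge C$. Every learner, however adaptive, satisfies
\[
\sup_{|\phi-\ps|\le CN^{-1/3}}\E_\phi\,\calE(\hat\theta,\phi)\ge\frac{(1-\eps)V-\eps}N.
\]
\end{theorem}

Theorem~\ref{thm:lb} confirms the conjecture of \cite{lee24} under our assumptions. The final result gives lower bounds on the burn-in.

\begin{theorem}[Optimality of the Burn-In]\label{thm:ex}
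There is a constant $b>0$, depending only on $s$, for which the following problems exist. Each has $T=M=1$ and satisfies Assumptions~\ref{a:smooth}--\ref{a:loja} with $L=3$ at every $|\ps|\le1$. Worst cases are taken over this ball. In (a), (c) and (d), the dimension $d\ge2$ is arbitrary and $\kappa\le4$.
\begin{enumerate}
\item[(a)] A linear problem in which, for $N\le d/4$, every estimator has $|\hat\phi-\ps|\ge1/4$ with worst-case probability at least $1/4$. Moreover $V(0)=0$, and for $N\le d$, certainty equivalence with ordinary least squares has expected excess cost at least $b\min\{1,d/N^2\}$ at $\ps=0$. So does domain randomization with any distribution symmetric about that estimate.
\item[(b)] For each $\kappa\ge1$, a linear problem with $d=1$ in which, for $N\ge144\kappa$, no learner has expected excess cost at most $2V/N+b\kappa^2/N^2$ at every $\ps$.
\item[(c)] For each $N$, a problem with $V\le1$ in which every learner has worst-case expected excess cost at least $b\min\{1,d/N\}^s$.
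\item[(d)] A real-analytic problem with $V\le1$ in which every learner has worst-case expected excess cost at least $b\min\{1,d/N^2\}$. For $N\ge d$, certainty equivalence with least squares has expected excess cost at least $b(d/N)^2$ at $\ps=0$. This also holds if the fit is constrained to a centered ball of radius at least one.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:nl}, together with parts (a), (c) and (d), give the table in Theorem~\ref{thm:informal} for any fixed $L\ge3$ and $\kappa\ge4$. Part (b) shows that the dependence on $\kappa^2$ in Theorem~\ref{thm:main} is necessary. Part (d) shows that analyticity does not restore a polylogarithmic burn-in.

\section{Proof Sketch}

Complete proofs are in Section~\ref{s:examples} and the appendix. Theorem~\ref{thm:main} rests on four steps.
\begin{enumerate}
\item Append to an episode a fictitious measurement that brings its total information up to exactly $I$. The score $Z$ of the extended episode is then standard Gaussian, whatever the feedback policy.
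\item The derivatives of $J$ in $\phi$ are the Hermite coefficients of the cost with respect to $Z$. Bessel's inequality gives
\[
\sum_{k\ge0}\frac{\norm{D_\phi^kJ}_F^2}{k!}\le\E c^2.
\]
\item The simulator is unbiased, so the Hermite expansion of $\hat J$ in $Y$ has these same coefficients, with the term of degree $k$ damped by $\norm S^{k/2}$. This proves Theorem~\ref{thm:delta}. The argument applies to the vector $\nabla_\phi J$ as well. Hence $B$ can be estimated in Frobenius norm at a dimension-free rate, even when $\ps$ cannot.
\item The remaining quantities are information matrices. They are needed only in spectral norm, where concentration costs a factor $\log d$.
\end{enumerate}
With nonlinear parameter dependence, the derivatives of $J$ are bounded only in operator norm. We then estimate $\ps$ to accuracy $\rho$ and remove the bias of the first $s-1$ Taylor terms by sample splitting. The remaining error in $\hat\theta$ is $O(\rho^s)$.

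\section{Illustrative Examples}\label{s:examples}

The following examples prove Theorem~\ref{thm:ex}. In each, $T=1$, the input is $(u_1,u_2)\in[-1,1]^2$, the policy $\pi^\theta$ plays $(1,\theta)$, and the cost is $u_2^2/2-u_2h(X_2)$ with $|h|\le1$. The drift does not depend on $u_2$. Therefore
\[
\ts(\phi)=\E_\phi[h(X_2)\mid u_1=1],\qquad\calE(\theta,\phi)=\tfrac12(\theta-\ts(\phi))^2.
\]
In every case $|\ts(\phi)|\le e^{-1/2}<2/3$, and the assumptions follow directly. The constant $b$ may decrease from line to line.

We use one standard packing fact. A ball of radius $r$ in $\R^d$ contains $K\ge2^d$ points $\phi_i$ at mutual distance at least $r/2$. Draw one uniformly and observe $\calN(\phi_i,vI)$, where $r^2/(2v)\le d/8$. By Fano's inequality \cite{tsybakov}, any guess of $i$ is correct with probability at most
\begin{equation}\label{eq:fano}
\frac{d/8+\log2}{d\log2}\le\frac34\qquad(d\ge2).
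\end{equation}

\paragraph{(a) Identification is harder than control.}
Let $f=\phi$ and $h(x)=\frac12\tanh((|x|^2-d)/\sqrt d)$. The first claim is \eqref{eq:fano} with $r=1$ and $v=1/N$. Since $\ts(\cdot)$ is even, $V(0)=0$.

For $|y|^2=\lambda$, the variable $|y+W|^2$ is distributed as $\chi_d^2+\xi$, where $\xi=\chi^2_{2P}$ is independent of $\chi_d^2$ and $P$ is Poisson with mean $\lambda/2$. Hence $\ts(y)\ge\ts(0)$. The variable $\xi$ has mean $\lambda$ and variance $4\lambda$, so for $\lambda\ge1/2$ the Paley--Zygmund inequality gives $\xi\ge\lambda/2$ with probability at least $1/36$. Also $|\chi^2_d-d|\le2\sqrt d$ with probability at least $1/2$. Thus
\[
\ts(y)-\ts(0)\ge b\min\{1,\lambda/\sqrt d\}\qquad(\lambda\ge1/2).
\]
At $\ps=0$, least squares has $|\hat\phi|^2\ge d/(2N)\ge1/2$ with probability at least $1/12$, which proves the second claim. Domain randomization returns the average of $\ts(\hat\phi+\zeta)$ over a symmetric $\zeta$. Since $|\hat\phi+\zeta|\ge|\hat\phi|$ with probability at least $1/2$, the same bound holds.

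\paragraph{(b) The remainder is necessary.}
Let $f=u_1\phi$ and $h=\cos$, and let the only experiment play $u_1=\kappa^{-1/2}$. The data reduce to $\calN(\phi,v)$ with $v=\kappa/N$. Here $\ts(\phi)=e^{-1/2}\cos\phi$ and $V(\phi)=\kappa\sin^2\phi/(2e)$. Put $\phi_1=12\sqrt v\le1$, so that $\ts(0)-\ts(\phi_1)\ge36v$.

Suppose the stated bound holds at $\phi_1$ with $b\le1$. Then $\E_{\phi_1}(\hat\theta-\ts(\phi_1))^2\le144v^2$, so the event $|\hat\theta-\ts(\phi_1)|<18v$ has probability at least $1/2$ under $\phi_1$. The likelihood ratio has second moment $e^{144}$. By Cauchy--Schwarz, the event has probability at least $e^{-144}/4$ under $0$. The excess cost at $0$ is therefore at least a universal multiple of $v^2$, which contradicts the bound for small $b$.

\paragraph{(c) Finite smoothness.}
We adapt the construction of \cite{nemirovski,kz}. Let $f=(\phi/2,\ u_1g(\phi))\in\R^{d+1}$ and $h(x)=\sin x_{d+1}$, and let the only experiment play $u_1=0$. The data reduce to $\calN(\phi,4I/N)$, and $\ts(\phi)=e^{-1/2}\sin g(\phi)$. If the derivatives of $g$ of orders $1,\dots,s$ are bounded by $1/2$, the assumptions hold with $\kappa=4$, and $V\le1$.

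Take the packing with $r=\min\{1,\sqrt{d/N}\}$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For signs $\sigma_i$, set
\[
g(\phi)=b_sr^s\sum_i\sigma_i\,\chi(16|\phi-\phi_i|^2/r^2).
\]
The summands are nonzero on disjoint balls, so the derivative bounds hold for a small $b_s$ that does not depend on $d$. We have $\ts(\phi_i)=\sigma_ia$ with $a\ge br^s$. Under the uniform prior on the packing, the posterior weights $p_i$ do not depend on the signs. Averaged over independent uniform signs, the posterior variance of $\ts(\phi)$ is $a^2(1-\sum_ip_i^2)\ge a^2(1-\max_ip_i)$. By \eqref{eq:fano}, its expectation is at least $a^2/4$. Hence some fixed choice of signs has Bayes excess cost at least $a^2/8$.

\paragraph{(d) Analytic dynamics.}
Use the system of (c) with $g(\phi)=b_s(1-e^{-|\phi|^2})$. Then $\ts(\phi)-\ts(0)\ge b\min\{1,|\phi|^2\}$. Put $r^2=\min\{1,\sqrt d/N\}$, and compare $\phi=0$ with the prior that has independent coordinates $\pm r/\sqrt d$. The second moment of the likelihood ratio is
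\[
\cosh\big(Nr^2/(4d)\big)^d\le e^{1/32}.
\]
The two hypotheses are therefore at total variation distance less than $1/2$, while their optimal controllers differ by at least $br^2$. This gives the first claim. At $\ps=0$, least squares on at most $N$ episodes has $|\hat\phi|^2\ge d/N$ with probability at least $1/12$, which gives the second. \qed

\section{Conclusions}

For well-conditioned models that are linear in their parameters, a controller can be learned at the optimal rate from exponentially fewer episodes than identification requires. For general smooth parameterizations the optimal constant is the same, but in the worst case it is reached only after the model has been identified. Our hard nonlinear examples couple all the parameters and do not allow the target policies to be tried. It remains open which structured nonlinear models admit a polylogarithmic burn-in. The simulator also relies on known Gaussian noise and full state observation, and we do not know how far these conditions can be relaxed.

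\appendix

\section{System Identification Results}\label{s:id}

We use the following form of the matrix Chernoff bound \cite{tropp}. Take $k$ i.i.d.\ positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. For $\eta\in(0,1)$, their average lies between $(1-\eta)I$ and $(1+\eta)I$ except with probability $2d\exp(-\eta^2k/(3R))$.

\begin{lemma}[Padding]\label{lem:pad}
Let $W_t$ be a finite sequence of standard Gaussian vectors, each independent of the past. Let $\Psi_t$ be predictable with $\sum_t\Psi_t^\top\Psi_t\preceq I$. For an independent $W'\sim\calN(0,I)$, put
\[
Z=\sum_t\Psi_t^\top W_t+\Big(I-\sum_t\Psi_t^\top\Psi_t\Big)^{1/2}W'.
\]
Then $Z\sim\calN(0,I)$. Moreover, for every complex vector $z$,
\[
\E_{W'}\,e^{z^\top Z-z^\top z/2}=\ell(z):=\exp\sum_t\Big(W_t^\top\Psi_tz-\tfrac12z^\top\Psi_t^\top\Psi_tz\Big).
\]
\end{lemma}
\begin{proof}
The identity is the Gaussian moment generating function of $W'$. For real $z$, successive conditioning gives $\E\ell(z)=1$. Hence $\E e^{z^\top Z}=e^{|z|^2/2}$.
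\end{proof}

\subsection{The Procedure \texttt{Gaussianize}}

Set $m=\lceil2\log(dN)\rceil$. Divide the $n$ episodes into batches $0,\dots,m$ of size $k=\lfloor\eps n/(m+1)\rfloor$, and a batch $m+1$ that holds the rest. Let $k_j$ be the size of batch $j$, and let $\sum_{(j)}$ denote summation over its transitions. Define
\[
\Sigma_j=k_j^{-1}\sum\nolimits_{(j)}\Psi_t^\top\Psi_t,\qquad
R_j=I-\Sigma_0^{-1/2}\Sigma_j\Sigma_0^{-1/2},\qquad
P_j=R_{m+1}\cdots R_{j+1},
\]
with $P_{m+1}=I$. Let $y_0$ be the least squares estimate from batch $0$. For $j=1,\dots,m+1$, set
\[
y_j=y_{j-1}+(k_j\Sigma_0)^{-1}\sum\nolimits_{(j)}\Psi_t^\top\big(X_{t+1}-f(X_t,U_t;y_{j-1})\big).
\]
Put $Q=\sum_{j\ge1}k_j^{-1}P_j(I-R_j)P_j^\top$ and $q=(1+6\eps)/n$. Draw a fresh $W'\sim\calN(0,I)$ and return
\[
Y=y_{m+1}+\Sigma_0^{-1/2}(qI-Q)^{1/2}W',\qquad S=q\Sigma_0^{-1}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
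Let $\eta=\eps/\sqrt{m+1}$. By the matrix Chernoff bound and the condition on $n$, with probability at least $1-N^{-2}$ every $\Sigma_j$ lies between $(1-\eta/3)F^\pi$ and $(1+\eta/3)F^\pi$. On this event $\norm{R_j}\le\eta$ and $S\preceq(1+7\eps)(nF^\pi)^{-1}$. Since $\eta^2/k\le2\eps/n$, we also have
\begin{equation}\label{eq:Q}
\norm Q\le(1+\eta)\Big(\frac1{(1-\eps)n}+\frac{\eta^2}{(1-\eta^2)k}\Big)\le\frac{1+5\eps}n.
\end{equation}
The errors $e_j=\Sigma_0^{1/2}(y_j-\ps)$ satisfy $e_j=R_je_{j-1}+k_j^{-1}\Sigma_0^{-1/2}\sum_{(j)}\Psi_t^\top W_t$. Therefore
\begin{equation}\label{eq:dec}
\Sigma_0^{1/2}(Y-\ps)=P_0e_0+\sum_{j=1}^{m+1}k_j^{-1}P_j\Sigma_0^{-1/2}\sum\nolimits_{(j)}\Psi_t^\top W_t+(qI-Q)^{1/2}W'.
\end{equation}

\emph{The first term can be dropped.} We have $\E|\sum_{(0)}\Psi_t^\top W_t|^2\le kd$. By Markov's inequality, outside a further event of probability $N^{-2}$,
\[
|e_0|^2\le2\kappa'dN^2/k\le dN^2.
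\]
Given the data, the last term of \eqref{eq:dec} is Gaussian with covariance at least $(\eps/n)I$. Deleting $P_0e_0$ thus changes the conditional law by at most
\[
\eta^{m+1}|e_0|\sqrt{n/\eps}\le10^{-m}\sqrt d\,N^{3/2}\le N^{-2}
\]
in total variation.

\emph{The remaining terms are Gaussian.} Condition on batch $0$. Reveal the other batches in the order $m+1,m,\dots,1$, and reveal the transitions within each batch in time order. The batches are independent, and $P_j$ depends only on batch $0$ and on batches with index greater than $j$. So the middle term of \eqref{eq:dec} is a sum of Gaussian noises with predictable weights, and its predictable covariance is $Q$.

Stop this sum just before its accumulated predictable covariance would violate \eqref{eq:Q}, and use the stopped covariance in the last term. This changes nothing on the event above. By Lemma~\ref{lem:pad}, rescaled, the two terms then add up to an exact $\calN(0,qI)$ vector, conditionally on batch $0$. If $\Sigma_0$ itself fails the Chernoff event, replace $(Y,S)$ by a Gaussian pair with $S=(nF^\pi)^{-1}$. The three errors total $3N^{-2}$.
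\end{proof}

\subsection{A Coarse Estimate for Nonlinear Models}

\begin{lemma}\label{lem:pilot}
Let Assumptions~\ref{a:smooth} and \ref{a:loja} hold, and let $\rho=\sqrt{d\log N/N}\le1/C$. Fit $\hat\phi$ by least squares on $n=\lfloor\eps N\rfloor$ episodes of $\pi^0$, over a minimal $N^{-1/2}$-net of $\{|\phi|\le L\}$. Then $|\hat\phi-\ps|\le C\rho$ with probability at least $1-3N^{-2}$.
\end{lemma}
\begin{proof}
The net has $K\le(3L\sqrt N)^d$ points. For each, put $\Delta_t=f(X_t,U_t;\phi)-f(X_t,U_t;\ps)$, and define
\[
Q(\phi)=\sum|\Delta_t|^2,\qquad\Lambda(\phi)=\sum W_t^\top\Delta_t-Q(\phi)/2,
\]
where the sums run over all transitions. Least squares maximizes $\Lambda$. For every $\lambda$, the variable $\exp(\lambda\sum W_t^\top\Delta_t-\lambda^2Q/2)$ has mean one.

Let $x=\log(KN^2)$. Taking $\lambda=1/2$ and a union bound gives $\Lambda\le-Q/4+2x$ on the net. Taking $\lambda=-1$ gives $\Lambda\ge-Q-x\ge-1-x$ at the net point nearest to $\ps$. Each statement fails with probability at most $N^{-2}$, and together they imply $Q(\hat\phi)\le4+12x$.

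An episode contributes to $Q(\phi)$ an amount in $[0,|\phi-\ps|^2]$ with mean at least $|\phi-\ps|^2/\kappa$. By the scalar Chernoff bound, $Q(\phi)\ge n|\phi-\ps|^2/(2\kappa)$ on the whole net, except with probability $Ke^{-n/(8\kappa)}\le N^{-2}$.
\end{proof}

\section{Results for the Unbiased Simulator}

In this section the model is linear. For an entire function $g$, scalar or vector valued, define the Fock norm
\[
\norm g_{(r)}^2=\sum_{k\ge0}\frac{r^{2k}}{k!}\norm{D^kg(0)}_F^2=\E|g(r\zeta)|^2,
\]
where $\zeta$ is a standard circular complex Gaussian vector. The equality follows from the orthogonality of monomials. The series shows that
\begin{equation}\label{eq:grad}
|g(0)|\le\norm g_{(r)},\qquad\norm{\nabla g}_{(r/2)}\le\norm g_{(r)}/r.
\end{equation}

\subsection{Dimension-Free Derivative Bounds}

\begin{lemma}\label{lem:fock}
In the setting of Lemma~\ref{lem:pad}, let $c$ be a bounded function of the trajectory. Then $g(z)=\E[c\,\ell(z)]$ is entire, and $\norm g_{(1)}^2\le\E c^2$.
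\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pad} and the generating function of the Hermite polynomials,
\[
g(z)=\E\big[c\,e^{z^\top Z-z^\top z/2}\big]=\sum_\alpha\frac{z^\alpha}{\alpha!}\E[c\,\mathrm{He}_\alpha(Z)].
\]
Thus $\norm g_{(1)}^2=\sum_\alpha\E[c\,\mathrm{He}_\alpha(Z)]^2/\alpha!$. Since $Z$ is standard Gaussian, the variables $\mathrm{He}_\alpha(Z)/\sqrt{\alpha!}$ are orthonormal. Bessel's inequality completes the proof.
\end{proof}

For real $z$, $\ell(z)$ is the likelihood ratio of $\ps+z$ to $\ps$. So $g(z)=J(\ps+z)$, and we use this formula to extend $J$ to complex parameters.

\begin{lemma}\label{lem:comp}
If a complex matrix $P$ satisfies $r\norm P\le R/\sqrt2$, then for every complex vector $a$,
\[
\norm{g(a+P\,\cdot)}_{(r)}^2\le2e^{2|a|^2/R^2}\norm g_{(R)}^2.
\]
\end{lemma}
\begin{proof}
By the mean value property, adding an independent centered circular Gaussian to the argument of $g$ can only increase $\E|g|^2$. The covariance of $rP\zeta$ is at most $(R^2/2)I$. Raise it to $R^2/2$ on a complex line containing $a$, and to $R^2$ on the orthogonal complement. The resulting law has mean $a$. Its density with respect to the law of $R\zeta$ is at most
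\[
2\sup_{w}e^{(|w|^2-2|w-a|^2)/R^2}=2e^{2|a|^2/R^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:theta}
Under Assumption~\ref{a:smooth}, for $\theta\in\Theta$ and $0\le j\le3$,
\[
\norm{D_\theta^jJ(\theta,\ps+\cdot)}_{(1/8)}\le\mathsf{poly}(L,d_\theta).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $v$. Taking expectations under $\pi^\theta$ and $\ps$,
\[
J(\theta+\tau v,\ps+z)=\E\Big[c_{\theta+\tau v}\exp\sum_t\big(W_t^\top\Delta_t-\tfrac12\Delta_t^\top\Delta_t\big)\Big],
\]
where $\Delta_t=f_t^{\theta+\tau v}(X_{1:t};\ps+z)-f_t^\theta(X_{1:t};\ps)$. For fixed $z$, the Gaussian tails and the derivative bounds allow differentiation under the expectation. The first three derivatives at $\tau=0$ are unchanged if we replace $c_{\theta+\tau v}$ and $\Delta_t$ by their cubic Taylor polynomials in $\tau$. These have the form
\[
\sum_{j=0}^3\tau^jc_j\qquad\text{and}\qquad\sum_{j=0}^3(L\tau)^j\Psi_{t,j}z+\sum_{j=1}^3(L\tau)^jb_{t,j},
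\]
where $|c_j|\le L$, and $\Psi_{t,j}$ and $b_{t,j}$ are predictable with norm at most $T^{-1/2}$.

Regard $\tilde\Psi_t=[\Psi_{t,0},\dots,\Psi_{t,3},b_{t,1},b_{t,2},b_{t,3}]$ as the features of a larger linear model. Then $\sum_t\tilde\Psi_t^\top\tilde\Psi_t\preceq7I$. After the replacement, the expectation equals
\[
\sum_{j=0}^3\tau^jg_j\big(a(\tau)+P(\tau)z\big),
\]
where $\norm{g_j}_{(1/\sqrt7)}\le L$ by Lemma~\ref{lem:fock}. The functions $a$ and $P$ are polynomials in $\tau$, with $|a(\tau)|\le\sqrt3$ and $\norm{P(\tau)}\le2$ for complex $|\tau|\le1/L$. Since $2/8\le1/\sqrt{14}$, Lemma~\ref{lem:comp} bounds the $\norm\cdot_{(1/8)}$ norm of the sum by a universal multiple of $L$ on this disk. Cauchy's formula and Minkowski's inequality then bound its $j$th derivative at $\tau=0$ by a universal multiple of $L^{j+1}$. Polarization gives the mixed derivatives.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta}}

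Call an entire function $g$ \emph{admissible} if $|g(x+iz)|\le K(1+|x|+|z|)^Ke^{|z|^2/2}$ for all real $x,z$ and some $K$. The constant $K$ may depend on dimension, as it is used only to justify integration. Since $|\ell(iz)|\le e^{|z|^2/2}$ at every real base parameter, $J$ is admissible. So are its derivatives in $\phi$ and its first three derivatives in $\theta$, which introduce only polynomial factors. For $S\prec I$, define
\[
\hat g(y)=\E\,g(y+iS^{1/2}Z'),\qquad Z'\sim\calN(0,I).
\]
This function has polynomial growth, and the operation commutes with the derivatives just listed.

\begin{lemma}\label{lem:wick}
Let $g$ be admissible and $Y\sim\calN(\ps,S)$. Then $\E\hat g(Y)=g(\ps)$. If $p\ge2$ and $\omega:=\sqrt{p\norm S}/r\le1/2$, then
\begin{align*}
\norm{\hat g(Y)-g(\ps)}_{L^p}&\le2\omega\,\norm{g(\ps+\cdot)}_{(r)},\\
\norm{\hat g(Y)-g(\ps)-Dg(\ps)(Y-\ps)}_{L^p}&\le2\omega^2\norm{g(\ps+\cdot)}_{(r)}.
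\end{align*}
\end{lemma}
\begin{proof}
Write $Y=\ps+S^{1/2}Z$. The vector $Z+iZ'$ is circular, so the mean value property gives $\E\hat g(\phi+S^{1/2}Z)=g(\phi)$ for every real $\phi$. Taking $\phi=\ps+S^{1/2}v$ and changing measure yields
\[
g(\ps+S^{1/2}v)=\E\big[\hat g(Y)\,e^{v^\top Z-|v|^2/2}\big].
\]
Let $h_k$ be the component of $\hat g(Y)$ of Hermite degree $k$ in $Z$. Comparing coefficients in $v$ shows that $h_0=g(\ps)$, that $h_1=Dg(\ps)(Y-\ps)$, and that
\[
\norm{h_k}_{L^2}^2=\frac1{k!}\big\lVert D^kg(\ps)\circ(S^{1/2})^{\otimes k}\big\rVert_F^2\le\Big(\frac{\norm S}{r^2}\Big)^k\norm{g(\ps+\cdot)}_{(r)}^2.
\]
Gaussian hypercontractivity \cite[Chapter 5]{janson} gives $\norm{h_k}_{L^p}\le(p-1)^{k/2}\norm{h_k}_{L^2}$. It holds for vector-valued $h_k$ with the same constant, because the Ornstein--Uhlenbeck semigroup is positive. Summing over $k\ge1$ and over $k\ge2$ gives the two bounds.
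\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Fix a trajectory and the policy's random seed. Let $g(\phi)$ be the density of the trajectory, which is an admissible function. Stack the matrices $\Psi_t$ into $\mathbf\Psi$, and the residuals $X_{t+1}-f(X_t,U_t;y)$ into $\xi$. A Gaussian integral gives
\[
\hat g(y)=g(y)\det(I-\mathbf\Psi S\mathbf\Psi^\top)^{-1/2}\exp\Big(-\tfrac12\xi^\top\mathbf\Psi(S^{-1}-\mathbf\Psi^\top\mathbf\Psi)^{-1}\mathbf\Psi^\top\xi\Big).
\]
By the Woodbury identity, this is the $\calN(0,I-\mathbf\Psi S\mathbf\Psi^\top)$ density at $\xi$. Factor that density into successive conditionals. The $t$th factor is Gaussian in $\xi_t$, with mean $-\Psi_tS_t\sum_{j<t}\Psi_j^\top\xi_j$ and covariance $I-\Psi_tS_t\Psi_t^\top$. These are the transition densities of \eqref{eq:sim}.

Hence $\hat g(Y)$ is the density of the simulated trajectory, and Lemma~\ref{lem:wick} gives (a). Integrating against $c$ shows that $\hat J=\E_{Z'}J(Y+iS^{1/2}Z')$. Part (b) now follows from Lemmas~\ref{lem:fock} and \ref{lem:wick} with $r=1$.
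\end{proof}

\subsection{Optimizing in the Simulator}

From here through Appendix~\ref{s:mainproof}, $C$ denotes a polynomial in $L$, $d_\theta$ and $1/\eps$.

\begin{lemma}\label{lem:opt}
Let Assumptions~\ref{a:smooth} and \ref{a:curv} hold, and let $Y\sim\calN(\ps,S)$ with $\norm S\le1/C$. Let $\hat\theta$ minimize $\hat J_S(\cdot,Y)$, and compute $\hat B$ at $(\hat\theta,Y)$ as in Algorithm~\ref{alg}. Then
\[
\E\norm{\hat B-B}_F^2\le C\norm S,\qquad
\E\,\calE(\hat\theta,\ps)\le\tfrac12(1+\eps)^2\tr(B^\top SB)+C\norm S^2.
\]
\end{lemma}
\begin{proof}
Let $p=2d_\theta+2$, and let $\vartheta$ be uniform on $\Theta$. Every vector-valued $C^1$ function $u$ on $\Theta$ satisfies
\begin{equation}\label{eq:morrey}
\sup_\Theta|u|\le\E|u(\vartheta)|+4\big(\E\norm{Du(\vartheta)}^p\big)^{1/p}.
\end{equation}
To see this, integrate $Du$ along the segment from a given $\theta$ to $\vartheta$. The segment has length at most $2$, and the point $\theta+t(\vartheta-\theta)$ has density at most $t^{-d_\theta}$ relative to $\vartheta$. Finally, $\int_0^1t^{-d_\theta/p}\,dt\le2$.

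Put $e(\theta)=\hat J_S(\theta,Y)-J(\theta,\ps)$ and
\[
E=\sup_{\theta\in\Theta}\Big(|\nabla e(\theta)|+\norm{\nabla^2e(\theta)}_F+\norm{D_\theta\nabla_Y\hat J_S(\theta,Y)-D_\theta\nabla_\phi J(\theta,\ps)}_F\Big).
\]
By Lemma~\ref{lem:theta}, \eqref{eq:grad} and Lemma~\ref{lem:wick}, each of the three errors in this expression has $L^p$ norm at most $C\norm S^{1/2}$ at every fixed $\theta$. The same holds for their derivatives in $\theta$. Then \eqref{eq:morrey} and Fubini's theorem give
\[
\norm E_{L^4}\le\norm E_{L^p}\le C\norm S^{1/2}.
\]
Since $\hat\theta$ minimizes $\hat J_S$, Assumption~\ref{a:curv} gives $|\hat\theta-\ts|^2/L\le e(\ts)-e(\hat\theta)$. Hence $|\hat\theta-\ts|\le LE$.

By Lemma~\ref{lem:theta} and \eqref{eq:grad}, the matrices $D_\theta\nabla_\phi J(\cdot,\ps)$ and $\nabla^2_\theta J(\cdot,\ps)$ are bounded and Lipschitz in Frobenius norm, with constant $C$. Raising the eigenvalues of $\hat G$ is a projection onto a convex set that contains $G$, and the inverse square root is Lipschitz on that set. Therefore $\norm{\hat B-B}_F\le CE$, which proves the first claim.

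Next we show that
\begin{equation}\label{eq:foc}
|G(\hat\theta-\ts)+\nabla e(\ts)|\le CE^2.
\end{equation}
If $E<L^{-2}$, then $\hat\theta$ is interior, and \eqref{eq:foc} follows by expanding $\nabla_\theta J(\hat\theta,\ps)+\nabla e(\hat\theta)=0$ about $\ts$. Otherwise the left side is at most $CE\le CL^2E^2$.

Lemma~\ref{lem:wick} also gives $\norm{\nabla e(\ts)-A^\top(Y-\ps)}_{L^2}\le C\norm S$. It follows that
\[
\hat\theta-\ts=u+u',\qquad u=-G^{-1}A^\top(Y-\ps),\qquad\E|u'|^2\le C\norm S^2.
\]
Taylor's theorem and Young's inequality yield
\[
\calE(\hat\theta,\ps)\le\tfrac12(1+\eps)|\hat\theta-\ts|_G^2+C|\hat\theta-\ts|^4\le\tfrac12(1+\eps)^2|u|_G^2+C|u'|^2+CE^4.
\]
The second claim follows because $\E|u|_G^2=\tr(B^\top SB)$.
\end{proof}

\section{Proof of the Main Excess Cost Bound, Theorem~\ref{thm:main}}\label{s:mainproof}

Let $\eps\le1/10$ be the tolerance of the algorithm. Here $O(\eps)$ hides a universal constant. The excess cost is at most $2L$, so events of probability $O(N^{-2})$ are absorbed in the remainder $C\kappa^2/N^2$. We may therefore replace both outputs of \texttt{Gaussianize} by the Gaussian pairs of Lemma~\ref{lem:gauss}. For the second call we condition on the first stage and take $\kappa'=\kappa/\eps$.

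\paragraph{The model-task Hessian.}
We have $Y_0\sim\calN(\ps,I/(2n'))$ with $n'\ge N/(C\kappa)$. Lemma~\ref{lem:opt} gives $\E\norm{\hat B-B}_F^2\le C\kappa/N$.

\paragraph{The information matrices.}
A covariance calculation shows that the vectors $Y^j$ are independent with law $\calN(\ps,I/2)$. By Theorem~\ref{thm:delta}(a), the $n'$ simulated episodes of each base policy $\pi$ are distributed as independent true episodes. Let $\tau=\eps/\kappa$. The matrices
\[
(F^\pi+\tau I)^{-1/2}\Big(\sum_t\Psi_t^\top\Psi_t+\tau I\Big)(F^\pi+\tau I)^{-1/2}
\]
have mean $I$ and norm at most $2/\tau$. By the matrix Chernoff bound, except with probability $2dM\exp(-\eps^2\tau n'/6)\le N^{-2}$, every base policy satisfies
\[
-\eps(F^\pi+\tau I)\preceq\hat F^\pi-F^\pi\preceq\eps(F^\pi+\tau I).
\]
These inequalities extend to mixtures by linearity. Since $F^\pi\succeq\tau I$ on $\Pi_\eps$, we obtain
\begin{equation}\label{eq:Fhat}
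(1-2\eps)F^\pi\preceq\hat F^\pi\preceq(1+2\eps)F^\pi\qquad\text{for all }\pi\in\Pi_\eps.
\end{equation}

\paragraph{The experiment.}
For $\pi\in\Pi_\eps$, replacing $B$ by $\hat B$ changes $\norm{(F^\pi)^{-1/2}B}_F$ by at most $\delta=\tau^{-1/2}\norm{\hat B-B}_F$. By \eqref{eq:Fhat} and the definition of $\hat\pi$, every $\pi\in\Pi_\eps$ satisfies
\[
\sqrt{2V^{\hat\pi}}\le\sqrt{\frac{1+2\eps}{1-2\eps}}\big(\sqrt{2V^\pi}+\delta\big)+\delta.
\]
Also $\inf_{\Pi_\eps}V^\pi\le V/(1-\eps)$. On the event \eqref{eq:Fhat} we therefore have
\[
V^{\hat\pi}\le(1+O(\eps))V+C\delta^2,\qquad\text{where }\E\delta^2\le C\kappa^2/N.
\]

\paragraph{The controller.}
Condition on the first stage and on $S$. Then $Y\sim\calN(\ps,S)$ with $S\preceq(1+O(\eps))(NF^{\hat\pi})^{-1}$, and so $\norm S\le C\kappa/N$. By Lemma~\ref{lem:opt}, the conditional expected excess cost is at most
\[
(1+O(\eps))\frac{V^{\hat\pi}}N+C\frac{\kappa^2}{N^2}.
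\]
Taking expectations and rescaling $\eps$ proves the theorem. \qed

\section{Results for Smooth Nonlinear Systems}

In this section, $C$ and the constants in $O(\rho)$ depend only on $L,\kappa,d_\theta,s$ and $\eps$. We may assume $\eps\le1/10$.

\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{a:smooth} and \ref{a:curv} hold. On the ball $|\phi-\ps|\le1/C$, the following statements hold.
\begin{enumerate}
\item[(a)] Fix a policy and a function $\Xi$ of the trajectory with $\E_\phi\Xi^2\le C$ on this ball. The first $s$ derivatives of $\phi\mapsto\E_\phi\Xi$ have operator norm at most $C$.
\item[(b)] The minimizer $\ts(\phi)$ is unique, and $\calE(\theta,\phi)\ge|\theta-\ts(\phi)|^2/C$. Its first $s$ derivatives have operator norm at most $C$, and $D\ts(\phi)=-G^{-1}A^\top$.
\item[(c)] The functions $\nabla_\theta^2J$, $B$ and $F^\pi$ are bounded and Lipschitz in operator norm with constant $C$, uniformly in $\pi$.
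\end{enumerate}
\end{lemma}
\begin{proof}
Differentiate the log density of a trajectory up to $s$ times in fixed unit directions. By Assumption~\ref{a:smooth}, the result is a term bounded by $C$ plus a sum $\sum_tW_t^\top a_t$, where $a_t$ is predictable and $\sum_t|a_t|^2\le C$. Each of its moments is therefore bounded independently of dimension. A derivative of the density, divided by the density, is a fixed polynomial in such terms. Cauchy--Schwarz gives (a).

The same argument, with derivatives in $\theta$ included, gives $\norm{D_\theta^jD_\phi^iJ}\le C$ for $i\le s$ and $j\le s+1$. Applied to $v^\top F^\pi(\phi)v=\E_\phi\sum_t|D_\phi f\,v|^2$, it shows that $F^\pi$ is Lipschitz.

In particular, $J(\cdot,\phi)$ is within $C|\phi-\ps|$ of $J(\cdot,\ps)$ in $C^2(\Theta)$. By Assumption~\ref{a:curv}, its minimizers lie in a small interior ball about $\ts$ on which it is strongly convex, and outside that ball its excess is at least $1/C$. The implicit function theorem now gives (b) and the remaining claim in (c).
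\end{proof}

\subsection{Proof of Theorem~\ref{thm:nl}}

\paragraph{The learner.}
Compute $\hat\phi$ as in Lemma~\ref{lem:pilot}. Choose $\pi\in\Pi_\eps$ minimizing $V^\pi(\hat\phi)$ to within $\rho$, and play it in all remaining episodes. For each such episode, record the score
\[
\xi=\sum_tD_\phi f(X_t,U_t;\hat\phi)^\top\big(X_{t+1}-f(X_t,U_t;\hat\phi)\big).
\]
Let $\bar\xi_2,\dots,\bar\xi_{s-1}$ be its averages over disjoint batches of $\lfloor\eps N/s\rfloor$ episodes. Let $\bar\xi_1$ be its average over the other $n\ge(1-2\eps)N$ episodes. The map $\mu(\phi)=\E_\phi^\pi\xi$ is known to the learner and vanishes at $\hat\phi$. Using its local inverse, define $g(\cdot)=\ts(\mu^{-1}(\cdot))$. Return the projection $\hat\theta$ onto $\Theta$ of
\[
\tilde\theta=g(0)+\sum_{j=1}^{s-1}\frac1{j!}D^jg(0)[\bar\xi_1,\dots,\bar\xi_j].
\]
If any step is undefined, return an arbitrary point.

\paragraph{Regularity.}
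Condition on a pilot estimate with $|\hat\phi-\ps|\le C\rho$. The complementary event contributes at most $CN^{-2}$. On $\Pi_\eps$ the information matrices are bounded below by $I/C$, so Lemma~\ref{lem:smooth}(c) gives
\[
V^\pi\le V/(1-\eps)+C\rho.
\]
For a unit vector $v$, the variable $v^\top\xi$ has $L^2$ norm at most $1+|\phi-\hat\phi|$ under $\phi$. By Lemma~\ref{lem:smooth}(a), the first $s$ derivatives of $\mu$ are bounded by $C$. Moreover $D\mu(\hat\phi)=F^\pi(\hat\phi)\succeq I/C$. The inverse function theorem, whose constants depend only on these operator norm bounds, defines $g$ on a ball of radius $1/C$ and bounds its first $s$ derivatives by $C$. The vector $m=\mu(\ps)$ satisfies $|m|\le C\rho$ and $g(m)=\ts$.

Under $\ps$, the variable $v^\top\xi$ differs from $v^\top\sum_tD_\phi f(X_t,U_t;\ps)^\top W_t$ by $O(\rho)$ in $L^2$. Hence $\mathrm{Cov}(\xi)=F^\pi+O(\rho)$ in operator norm. In particular,
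\[
\mathrm{Cov}(\bar\xi_i)\preceq(C/N)I,\qquad\E|\bar\xi_i|^2\le|m|^2+Cd/N\le C\rho^2.
\]

\paragraph{The error.}
For $j\ge2$, telescope the difference $D^jg(0)[\bar\xi_1,\dots,\bar\xi_j]-D^jg(0)[m,\dots,m]$. Its $i$th term is
\[
D^jg(0)[\bar\xi_1,\dots,\bar\xi_{i-1},\ \bar\xi_i-m,\ m,\dots,m].
\]
Given the other batches, this is a linear map into $\R^{d_\theta}$ applied to $\bar\xi_i-m$. By independence, its second moment is at most $C\rho^{2(j-1)}/N$. The Taylor polynomial of $g$ of degree $s-1$ has error at most $C\rho^s$ at $m$. Therefore
\[
\tilde\theta-\ts=u+u',\qquad u=Dg(0)(\bar\xi_1-m),\qquad\E|u'|^2\le C(\rho^2/N+\rho^{2s}).
\]
Since $Dg(0)=-G^{-1}A^\top(F^\pi)^{-1}+O(\rho)$, we have $\E|u|_G^2=(2V^\pi+O(\rho))/n$. Each coordinate of $u$ is an average of centered i.i.d.\ variables with fourth moment at most $C$, so $\E|u|^3\le CN^{-3/2}$.

The projection is inactive when $|u+u'|\le1/L$, and the excess cost never exceeds $2L$. Hence in all cases
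\begin{align*}
\calE(\hat\theta,\ps)&\le\tfrac12|u+u'|_G^2+C\min\{|u+u'|^2,|u+u'|^3\}\\
&\le\tfrac12(1+\eps)|u|_G^2+C|u|^3+C|u'|^2.
\end{align*}
Taking expectations and rescaling $\eps$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{A least favorable family.}
Let $\bar F$ minimize $\tr(B^\top F^{-1}B)$ over the closure of the convex set $\{F^\pi:\pi\in\Pi_\eps\}$. Call the minimum $v$, so that $v\ge2V$. Put $w=\bar F^{-1}B$, which has norm at most $C$. First-order optimality gives $\tr(w^\top Fw)\le v$ on that set. Consequently,
\begin{equation}\label{eq:dual}
\tr(B^\top w)=v,\qquad\tr(w^\top F^\pi w)\le\frac v{1-\eps}\quad\text{for all }\pi\in\Pexp.
\end{equation}
Let $r=N^{-1/3}$, and consider $\phi_h=\ps+wh$ for $h\in\R^{d_\theta}$ with $|h|\le r$. Give $h$ the prior density proportional to $(1-|h|^2/r^2)^2$. Its Fisher information has trace at most $C/r^2=CNr$.

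\paragraph{Reduction to estimation.}
Let $t(h)=G^{1/2}\ts(\phi_h)$, with $G$ evaluated at $\ps$. All these points lie in a ball of radius $Cr$ about $t(0)$. Let $\hat t$ be the projection of $G^{1/2}\hat\theta$ onto that ball. For $N\ge C$,
\begin{equation}\label{eq:loss}
\calE(\hat\theta,\phi_h)\ge\tfrac12(1-\eps)|\hat t-t(h)|^2.
\end{equation}
Indeed, if $\hat\theta$ is within a small constant distance of $\ts$, this follows from Taylor's theorem and Lemma~\ref{lem:smooth}(c). Otherwise the left side is at least $1/C$ by Lemma~\ref{lem:smooth}(b), while the right side is at most $Cr^2$.

\paragraph{The van Trees inequality.}
Let $\mathcal I(h)$ be the Fisher information of all the data about $h$, and let $\mathcal I_0$ be that of the prior. The multivariate van Trees inequality \cite{gill} states that
\[
\E|\hat t-t(h)|^2\ge\frac{(\E\tr Dt(h))^2}{\E\tr\mathcal I(h)+\tr\mathcal I_0}.
\]
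By Lemma~\ref{lem:smooth}(b) and \eqref{eq:dual}, $|\tr Dt(h)+v|\le Cr$. The learner's rule for choosing policies does not depend on $h$, and the scores of successive episodes are martingale differences. If $\pi_n$ denotes the policy played in episode $n$, then Lemma~\ref{lem:smooth}(c) and \eqref{eq:dual} give
\[
\tr\mathcal I(h)=\E_{\phi_h}\sum_{n=1}^N\tr\big(w^\top F^{\pi_n}(\phi_h)w\big)\le N\Big(\frac v{1-\eps}+Cr\Big).
\]
Using $x^2/y\ge2(1-\eps)|x|-(1-\eps)^2y$, we conclude that
\[
N\,\E|\hat t-t(h)|^2\ge(1-\eps)v-Cr.
\]
By \eqref{eq:loss}, the excess cost averaged over the prior is at least $((1-\eps)^2V-Cr)/N$. The supremum is at least this average. Rescaling $\eps$ and taking $N\ge C$ completes the proof. \qed

\end{document}
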